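\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}_r^{\circ}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\beeta}{\boldsymbol{\eta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bmin}{\underline{b}}

\title{A Short Lyapunov Proof of Safety and Almost Global Stability for Navigation with Obstacle-Dependent Damping}
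\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sawant and Tayebi showed that two feedback laws, whose damping gain grows like the reciprocal of the clearance, carry the safety and almost global asymptotic stability of a kinematic motion planner over to a double integrator. We give a short proof of both theorems. The obstacle boundary is compact and $\mathcal{C}^2$, and closest points are unique in a layer around it. The planner is $\mathcal{C}^1$, does not point toward nearby obstacles, and has finitely many equilibria, of which the target is linearly stable and the others are linearly unstable. For the first law, the planner is the negative gradient of a navigation function with bounded sublevel sets. For the second, its chain recurrent points are equilibria, and it does not point away from the target at large distances. The proof rests on one barrier function, obtained by integrating the damping gain. For each law it yields an explicit nonincreasing function with compact sublevel sets, and this replaces the separate trajectory estimates of the original proof.
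\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{eedback} motion planners are often designed for a robot whose velocity can be commanded. Navigation functions \cite{KR90,PKR18} and related vector fields \cite{KPR22} bring such a robot to its target, without collision, from almost every position. If only the acceleration can be commanded, inertia may carry the robot into an obstacle. One remedy is a reference governor, which evaluates the planner at an auxiliary point and makes the robot track that point \cite{AK17,IWA22}.

Another remedy is damping that becomes singular at the obstacles. In \cite{TCHS23}, a damping term proportional to $\dot d/d$, where $d$ is a clearance, prevents collisions in a formation. In \cite{SBTH25}, the same term is used for navigation among static obstacles. Safety is deduced there from a scalar lemma of \cite{TCHS23}, and convergence from Barbalat's lemma and an extension of it.

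Sawant and Tayebi \cite{ST25} used singular damping to adapt a given planner to a double integrator. They introduced a dynamic damping feedback (DDF) for gradient planners and a velocity tracking feedback (VTF) for planners that need not be gradients. Their Theorems 1 and 2 state that both laws are safe and make the target almost globally asymptotically stable. A version of the second law on the $n$-sphere appears in \cite{ST26}.

The argument in \cite{ST25} is the only proof of these two theorems that we know. For each law, it first excludes a finite-time collision by contradiction. It then excludes an asymptotic approach to the obstacles, and then proves precompactness and bounds the input. Convergence is obtained from two versions of Barbalat's lemma for the DDF, and from the theory of asymptotically autonomous semiflows \cite{MST95} for the VTF. The center manifold theorem is invoked for the undesired equilibria.

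The contributions of the present paper are the following.
\begin{enumerate}
\item For each law, we exhibit a function with compact sublevel sets that does not increase along solutions. One differentiation then gives global existence, a positive clearance for all time, precompactness and a bounded input. For the DDF, the same function gives convergence by LaSalle's principle. Both functions are built from the same barrier.

\item We prove the remaining steps directly. Beyond basic facts on differential equations and Lebesgue measure, we quote only LaSalle's principle and the classical regularity of the distance function.

\item Three hypotheses of \cite{ST25} are not needed: a strictly positive outward speed near the obstacles, unique closest obstacle points near the equilibria, and boundedness of the planner for the VTF.
\end{enumerate}

The individual ideas have precedents. Integrating $\dot d/d$ to a logarithm is the mechanism of \cite{TCHS23,ST25}. Our DDF function is a cut-off version of their identity, added to the energy as a small cross term, which is a classical device in mechanics \cite{Kod89}. Our VTF function, a speed plus a primitive of the gain, has the form of the Ha--Liu functional for flocking \cite{HL09}; see \cite{CCMP17} for collision avoidance with singular gains in that setting. The chain construction is the usual proof that limit points are chain recurrent \cite{Con78,MST95}, a fact applied to cascades in \cite{WKK23}. The measure-zero argument is the classical cone argument of stable manifold theory, written with Lyapunov's quadratic form; see \cite{CJR22} for a related Lipschitz statement for maps. The simplification comes from the two global functions.

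Section \ref{sec:prelim} fixes the notation and states a lemma on equilibria. Section \ref{sec:problem} lists the hypotheses. Section \ref{sec:control} constructs the barrier and states the results, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Notations and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\bI$ for the identity matrix, and $s_+=\max\{s,0\}$. The distance from $\bx$ to a set $\mathcal{A}$ is $d(\bx,\mathcal{A})$. A \emph{null set} is a set of Lebesgue measure zero.

Let $\dot{\bxi}=\bF(\bxi)$, with $\bF$ locally Lipschitz on an open set $\mathcal{U}\subset\R^m$. An equilibrium is \emph{almost globally asymptotically stable} over $\mathcal{U}$ if it is Lyapunov stable and attracts all initial states outside a null set.

\subsection{Proper functions}

A continuous function $W:\mathcal{U}\to\R$ is \emph{proper} if all its sublevel sets are compact. If a proper function is nonincreasing along solutions, then every solution stays in a compact subset of $\mathcal{U}$, and so exists for all $t\geq0$. If the function is also $\mathcal{C}^1$, then every solution approaches the largest invariant subset of $\{\dot W=0\}$. This is LaSalle's principle \cite[Theorem 4.4]{Kha02}.

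\subsection{Linearization}

We call a matrix $\bA$ the \emph{linearization} of $\bF$ at an equilibrium $\bxi^*$ if
\begin{equation}\label{eq:strict}
\bF(\bxi)-\bF(\bxi')=\bA(\bxi-\bxi')+o(\|\bxi-\bxi'\|)
\end{equation}
as $\bxi,\bxi'\to\bxi^*$. For a $\mathcal{C}^1$ field, this is the Jacobian.

\begin{lemma}\label{lem:local}
Let $\bA$ be the linearization of $\bF$ at an equilibrium $\bxi^*$.
\begin{enumerate}
\item If $\bA$ is Hurwitz, then $\bxi^*$ is asymptotically stable.
\item If $\bA$ has an eigenvalue with positive real part, then the initial states attracted to $\bxi^*$ form a null set.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:local}.
\end{IEEEproof}

\section{Problem statement}\label{sec:problem}

The setting is that of \cite{ST25}. A robot of radius $r\geq0$ moves in $\R^n$ according to
\begin{equation}\label{eq:plant}
\dot{\bx}=\bv,\qquad \dot{\bv}=\bu .
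\end{equation}
The closed obstacle set $\mathcal{O}$ consists of finitely many disjoint compact obstacles and the exterior of a workspace. The workspace may be unbounded, but its boundary is compact. The clearance and the interior of the free space are
\begin{align*}
d_r(\bx)&=d(\bx,\mathcal{O})-d(\bx,\mathcal{O}^c)-r,\\
\X&=\{\bx\in\R^n\mid d_r(\bx)>0\}.
\end{align*}

\begin{assumption}\label{as:geometry}
The set $\mathcal{O}$ is bounded by an embedded $\mathcal{C}^2$ hypersurface $\partial\mathcal{O}$. For some $\delta_u>0$, each $\bx$ with $0<d(\bx,\mathcal{O})\leq r+\delta_u$ has exactly one closest point in $\mathcal{O}$.
\end{assumption}

\begin{remark}\label{rem:regularity}
The closest-point map onto a $\mathcal{C}^2$ submanifold is $\mathcal{C}^1$ on every open set where it is single-valued \cite[Theorem 2]{LS21}, so the distance is $\mathcal{C}^2$ there, off the submanifold. Also, the oriented distance is $\mathcal{C}^2$ near a $\mathcal{C}^2$ boundary \cite[Chapter 7, Theorem 8.2]{DZ11}. Hence, for $0<\rho<\delta_u$, the function $d_r$ is $\mathcal{C}^2$ on a neighborhood of the compact layer $\{0\leq d_r\leq\rho\}$. On this layer its Hessian is bounded, and $\beeta=\nabla d_r$ is a unit vector.
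\end{remark}

A planner is a vector field $\bv_d:\X\to\R^n$ with a target $\bx_d\in\X$ and the following properties.
\begin{enumerate}
\item[P1] For some $\delta_d\in(0,\delta_u]$, one has $\beeta^\top\bv_d\geq0$ wherever $0<d_r<\delta_d$.
\item[P2] The zero set of $\bv_d$ is $\mathcal{E}\cup\{\bx_d\}$, where $\mathcal{E}$ is finite and $\bx_d\notin\mathcal{E}$.
\item[P3] The field $\bv_d$ is $\mathcal{C}^1$, with Jacobian $\bM_d$.
\item[P4] The matrix $\bM_d(\bx_d)$ is Hurwitz. For each $\bx^*\in\mathcal{E}$, the matrix $\bM_d(\bx^*)$ has an eigenvalue with positive real part.
\end{enumerate}
Each control law requires one further set of hypotheses.

\begin{problem}\label{pb:gradient}
The planner satisfies P1--P4, and $\bv_d=-k_1\nabla\varphi$. Here $k_1>0$, and $\varphi:\X\to[0,\infty)$ is $\mathcal{C}^2$ with bounded sublevel sets.
\end{problem}

\begin{problem}\label{pb:field}
The planner satisfies P1--P4, and every chain recurrent point of $\dot{\bx}=\bv_d(\bx)$ lies in $\mathcal{E}\cup\{\bx_d\}$ (see Appendix \ref{app:chain}). Moreover, for some $R>0$, one has $(\bx-\bx_d)^\top\bv_d(\bx)\leq0$ at all $\bx\in\X$ with $\|\bx-\bx_d\|\geq R$.
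\end{problem}

If $\X$ is bounded, the last condition holds vacuously for large $R$.

\begin{remark}
All these hypotheses are made in \cite{ST25}. That paper also requires $\beeta^\top\bv_d\geq\mu>0$ in P1, unique closest obstacle points near the equilibria (its Property P5), and a bounded planner in Problem \ref{pb:field}. Theorems \ref{th:DDF} and \ref{th:VTF} below therefore contain Theorems 1 and 2 of \cite{ST25}.
\end{remark}

\section{Feedback control laws}\label{sec:control}

Both laws of \cite{ST25} use the gain
\[
b(\bx)=k_d\,\beta(d_r(\bx)),\qquad k_d>0.
\]
The function $\beta:(0,\infty)\to(0,\infty)$ is $\mathcal{C}^1$, with $\beta(s)=1/s$ for $s\leq\epsilon_1$ and $\beta(s)=1$ for $s\geq\epsilon_2$, where $0<\epsilon_1<\epsilon_2$. Thus $b$ is locally Lipschitz on $\X$, and $b\geq\bmin:=k_d\inf\beta>0$.

Let $\rho=\delta_d/2$. For a constant $c>0$, define a truncated normal $\bnu$ and a barrier $g\geq0$ on $\X$ by
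\begin{align*}
\bnu(\bx)&=c\,(\rho-d_r(\bx))_+^2\,\beeta(\bx),\\
g(\bx)&=c\,k_d\int_{d_r(\bx)}^{\infty}(\rho-s)_+^2\,\beta(s)\,ds .
\end{align*}
Both are zero where $d_r\geq\rho$. By Remark \ref{rem:regularity}, both are $\mathcal{C}^1$, and $\bnu$ and its Jacobian $D\bnu$ are bounded. We fix $c$ so small that
\begin{equation}\label{eq:small}
\|\bnu\|\leq1,\qquad \|D\bnu\|\leq\bmin/2 .
\end{equation}
The chain rule and P1 give
\begin{equation}\label{eq:key}
\nabla g=-b\,\bnu,\qquad \bnu^\top\bv_d\geq0 .
\end{equation}
Since $\beta$ is not integrable at zero, $g\to\infty$ as $d_r\to0$. This has the following consequence.
\begin{enumerate}
\item[(C)] A bounded, relatively closed subset of $\X\times\R^n$ on which $g$ is bounded is compact.
\end{enumerate}
Indeed, such a subset lies in $\{d_r\geq\sigma\}\times\R^n$ for some $\sigma>0$, and so is closed in $\R^{2n}$.

\subsection{Feedback control law for Problem \ref{pb:gradient}}

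The DDF is
\begin{equation}\label{eq:DDF}
\bu=-k_1\nabla\varphi(\bx)-b(\bx)\bv .
\end{equation}
Its damping contributes the singular term $-b\,\bnu^\top\bv$ to the derivative of $\bnu^\top\bv$. By \eqref{eq:key}, this term is exactly $\dot g$, so it cancels in the derivative of $g-\bnu^\top\bv$. We add this difference to the energy:
\[
W_d(\bx,\bv)=k_1\varphi(\bx)+\tfrac12\|\bv\|^2+g(\bx)-\bnu(\bx)^\top\bv .
\]

\begin{lemma}\label{lem:DDF}
Under Assumption \ref{as:geometry} and the hypotheses of Problem \ref{pb:gradient}, $W_d$ is proper on $\X\times\R^n$, and $\dot W_d\leq-\frac12\bmin\|\bv\|^2$ along the solutions of \eqref{eq:plant}, \eqref{eq:DDF}.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:lemDDF}.
\end{IEEEproof}

\begin{theorem}\label{th:DDF}
Under Assumption \ref{as:geometry} and the hypotheses of Problem \ref{pb:gradient}, the closed loop \eqref{eq:plant}, \eqref{eq:DDF} has the following properties.
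\begin{enumerate}
\item The set $\X\times\R^n$ is forward invariant, and solutions starting in it exist for all $t\geq0$.
\item The equilibrium set is $(\mathcal{E}\cup\{\bx_d\})\times\{\bzero\}$.
\item The point $(\bx_d,\bzero)$ is almost globally asymptotically stable over $\X\times\R^n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:thDDF}.
\end{IEEEproof}

\subsection{Feedback control law for Problem \ref{pb:field}}

The VTF is
\begin{equation}\label{eq:VTF}
\bu=-b(\bx)(\bv-\bv_d(\bx))+\bM_d(\bx)\bv .
\end{equation}
As in \cite{ST25}, put $\bz=\bv-\bv_d(\bx)$. The closed loop becomes the locally Lipschitz system
\begin{equation}\label{eq:error}
\dot{\bx}=\bv_d(\bx)+\bz,\qquad \dot{\bz}=-b(\bx)\bz .
\end{equation}
The change of variables is a $\mathcal{C}^1$ diffeomorphism of $\X\times\R^n$ that fixes the equilibria. It preserves solutions, stability and null sets, so it suffices to study \eqref{eq:error}.

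The barrier can now grow at rate at most $b\|\bz\|$, which is the rate at which $\|\bz\|$ decreases. To control escape to infinity in the same way, let
\[
\psi(\bx)=\sqrt{1+(\|\bx-\bx_d\|-R)_+^2},
\]
and define
\[
W_v(\bx,\bz)=2\|\bz\|+g(\bx)+\bmin\,\psi(\bx).
\]

\begin{lemma}\label{lem:VTF}
Under Assumption \ref{as:geometry} and the hypotheses of Problem \ref{pb:field}, $W_v$ is proper on $\X\times\R^n$ and nonincreasing along the solutions of \eqref{eq:error}.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:lemVTF}.
\end{IEEEproof}

\begin{theorem}\label{th:VTF}
Under Assumption \ref{as:geometry} and the hypotheses of Problem \ref{pb:field}, the closed loop \eqref{eq:plant}, \eqref{eq:VTF} has the following properties.
\begin{enumerate}
\item The set $\X\times\R^n$ is forward invariant, and solutions starting in it exist for all $t\geq0$.
\item The error $\|\bv(t)-\bv_d(\bx(t))\|$ is nonincreasing and tends to zero exponentially.
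\item The equilibrium set is $(\mathcal{E}\cup\{\bx_d\})\times\{\bzero\}$.
\item The point $(\bx_d,\bzero)$ is almost globally asymptotically stable over $\X\times\R^n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:thVTF}.
\end{IEEEproof}

\begin{remark}
Lemmas 1 and 2 of \cite{ST25} follow as by-products. Each solution stays in a compact subset of $\X\times\R^n$, so its clearance has a positive lower bound and its input is bounded. If P1 holds with a margin $\mu>0$, then by continuity $\|\bv_d\|\geq\mu$ wherever $0<d_r\leq\delta_d$. The proofs below show that every solution converges to an equilibrium, so in that case $d_r(\bx(t))>\delta_d$ for all large $t$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Safety under both laws of \cite{ST25} comes from one observation: the damping gain times the truncated normal is a gradient. The resulting barrier is paid for by the normal momentum and the energy under the DDF, and by the tracking error under the VTF. The proof uses only three features of $\beta$: it is locally Lipschitz, it has a positive lower bound, and it is not integrable at zero. Both theorems therefore hold for every such gain. As in \cite{ST25}, input constraints and nonsmooth obstacles are not covered.

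\appendices

\section{Chain recurrent set}\label{app:chain}

We use the definition in \cite[Appendix A]{ST25}. Let $\Phi$ be the flow of $\dot{\bx}=\bv_d(\bx)$. It is defined for all positive times, by Lemma \ref{lem:VTF} with $\bz=\bzero$. A point $\bp\in\X$ is \emph{chain recurrent} if, for all $\varepsilon,T>0$, there are points $\by_0,\dots,\by_N\in\X$ with $N\geq1$ and $\by_0=\by_N=\bp$, and times $\tau_i\geq T$, such that $\|\Phi(\tau_i,\by_i)-\by_{i+1}\|<\varepsilon$ for $0\leq i<N$.

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

Claim 1 is Lyapunov's indirect method. Take $\bP>0$ with $\bA^\top\bP+\bP\bA=-\bI$, and put $\by=\bxi-\bxi^*$. By \eqref{eq:strict}, the derivative of $\by^\top\bP\by$ is $-\|\by\|^2+o(\|\by\|^2)$.

For Claim 2, let $\bA\bw=\theta\bw$ with $\bw\neq\bzero$ and $\operatorname{Re}\theta>0$. The linear map $\bP\mapsto\bA^\top\bP+\bP\bA$ on real symmetric matrices has finitely many eigenvalues. Hence there are $\lambda\in(0,2\operatorname{Re}\theta)$ and a symmetric $\bP$ with
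\[
\bA^\top\bP+\bP\bA-\lambda\bP=\bI .
\]
This gives $(2\operatorname{Re}\theta-\lambda)\,\bar{\bw}^\top\bP\bw=\|\bw\|^2>0$. So the form $Q(\by)=\by^\top\bP\by$ is positive at a real vector $\mathbf{e}$, namely the real or the imaginary part of $\bw$.

Choose a closed ball $\mathcal{B}\subset\mathcal{U}$ about $\bxi^*$ on which the remainder in \eqref{eq:strict} has norm at most $\|\bxi-\bxi'\|/(2\|\bP\|)$. Let $\mathcal{T}$ be the set of initial states whose solutions never leave $\mathcal{B}$. It is closed, by continuous dependence. The difference $\by$ of two solutions starting in $\mathcal{T}$ satisfies
\[
\tfrac{d}{dt}Q(\by)\geq\lambda Q(\by)+\|\by\|^2-\|\by\|^2=\lambda Q(\by).
\]
Since $\by$ is bounded, $Q(\by(0))\leq0$. Thus each line parallel to $\mathbf{e}$ meets $\mathcal{T}$ at most once, and $\mathcal{T}$ is null by Fubini's theorem.

A solution that converges to $\bxi^*$ lies in $\mathcal{T}$ at some integer time $k$. Its initial state is then in the image of $\mathcal{T}$ under the time-$(-k)$ map. These countably many maps are locally Lipschitz on their open domains, so all the images are null. \hfill$\blacksquare$

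\section{Proof of Lemma \ref{lem:DDF}}\label{app:lemDDF}

By \eqref{eq:small}, $W_d\geq k_1\varphi+\frac14\|\bv\|^2+g-1$. On a sublevel set of $W_d$, therefore, $\varphi$, $\bv$ and $g$ are bounded, and so is $\bx$. By (C), $W_d$ is proper.

The energy $k_1\varphi+\frac12\|\bv\|^2$ has derivative $-b\|\bv\|^2$. Since $\dot{\bv}=\bv_d-b\bv$, we obtain from \eqref{eq:small} and \eqref{eq:key}
\begin{align*}
\dot W_d&=-b\|\bv\|^2-b\,\bnu^\top\bv-\bv^\top(D\bnu)\bv-\bnu^\top(\bv_d-b\bv)\\
&=-b\|\bv\|^2-\bv^\top(D\bnu)\bv-\bnu^\top\bv_d\\
&\leq-\tfrac12\bmin\|\bv\|^2 . \tag*{$\blacksquare$}
\end{align*}

\section{Proof of Theorem \ref{th:DDF}}\label{app:thDDF}

Claim 1 follows from Lemma \ref{lem:DDF}, and Claim 2 from P2. A solution with $\bv\equiv\bzero$ is an equilibrium. By Lemma \ref{lem:DDF} and LaSalle's principle, every solution approaches the equilibrium set. That set is finite, so the solution converges to one of its points.

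To linearize at an equilibrium $(\bx^*,\bzero)$, put $b^*=b(\bx^*)$ and $\bM=\bM_d(\bx^*)$. The only term that may fail to be $\mathcal{C}^1$ is $b(\bx)\bv$, and
\begin{multline}\label{eq:product}
b(\bx)\bv-b(\bx')\bv'-b^*(\bv-\bv')\\
=(b(\bx)-b^*)(\bv-\bv')+(b(\bx)-b(\bx'))\bv' .
\end{multline}
Since $b$ is locally Lipschitz, the right side is $o(\|\bx-\bx'\|+\|\bv-\bv'\|)$ as both states tend to $(\bx^*,\bzero)$. So the linearization is
\[
\begin{bmatrix}\bzero&\bI\\ \bM&-b^*\bI\end{bmatrix}.
\]
The matrix $\bM=-k_1\nabla^2\varphi(\bx^*)$ is symmetric. In an eigenbasis of $\bM$, the linearization splits into $2\times2$ blocks with trace $-b^*<0$ and determinant $-\theta$, one for each eigenvalue $\theta$ of $\bM$. Such a block is Hurwitz if $\theta<0$, and has a positive eigenvalue if $\theta>0$. By P4 and Lemma \ref{lem:local}, the target is asymptotically stable, and each of the finitely many other equilibria attracts a null set. This proves Claim 3. \hfill$\blacksquare$

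\section{Proof of Lemma \ref{lem:VTF}}\label{app:lemVTF}

On a sublevel set of $W_v$, the quantities $\bz$, $g$ and $\psi$ are bounded, and so is $\bx$. By (C), $W_v$ is proper.

The function $\psi$ is $\mathcal{C}^1$, with $\|\nabla\psi\|\leq1$ and, by the choice of $R$, $\nabla\psi^\top\bv_d\leq0$. From \eqref{eq:error},
\begin{equation}\label{eq:z}
\bz(t)=\bz(0)\exp\Big(-\int_0^tb(\bx(s))\,ds\Big),
\end{equation}
so $\|\bz\|$ has derivative $-b\|\bz\|$. By \eqref{eq:small} and \eqref{eq:key},
\begin{align*}
\dot W_v&=-2b\|\bz\|+(\bmin\nabla\psi-b\,\bnu)^\top(\bv_d+\bz)\\
&\leq-2b\|\bz\|+(\bmin+b)\|\bz\|\leq0 . \tag*{$\blacksquare$}
\end{align*}

\section{Proof of Theorem \ref{th:VTF}}\label{app:thVTF}

Claim 1 follows from Lemma \ref{lem:VTF}, Claim 2 from \eqref{eq:z} and $b\geq\bmin$, and Claim 3 from P2.

Fix a solution of \eqref{eq:error}, a sublevel set $\mathcal{K}$ of $W_v$ that contains it, and a limit point $\bp$ of $\bx(t)$. We show that $\bp$ is chain recurrent. Note that $(\bx(t),\bzero)$ and $(\bp,\bzero)$ lie in $\mathcal{K}$, and that the solution starting at $(\by,\bzero)$ is $(\Phi(\cdot,\by),\bzero)$.

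Let $\varepsilon,T>0$. The flow of \eqref{eq:error} is uniformly continuous on the compact set $[0,2T]\times\mathcal{K}$, and $\bz(t)\to\bzero$. Hence there are $\gamma\in(0,\varepsilon/2)$ and $t_0$ such that
\begin{equation}\label{eq:shadow}
\|\Phi(s,\by)-\bx(t+s)\|<\varepsilon/2
\end{equation}
whenever $0\leq s\leq2T$, $t\geq t_0$, $(\by,\bzero)\in\mathcal{K}$ and $\|\by-\bx(t)\|<\gamma$. Choose $t'\geq t_0$ and $t''\geq t'+T$ with $\bx(t')$ and $\bx(t'')$ at distance less than $\gamma$ from $\bp$. Divide $[t',t'']$ into $N$ intervals of equal length $\tau\in[T,2T]$. Put $\by_0=\by_N=\bp$, and $\by_i=\bx(t'+i\tau)$ for $0<i<N$. Then \eqref{eq:shadow} gives
\[
\|\Phi(\tau,\by_i)-\by_{i+1}\|<\varepsilon/2+\gamma<\varepsilon,\qquad 0\leq i<N .
\]
So $\bp$ is chain recurrent, and $\bp\in\mathcal{E}\cup\{\bx_d\}$. The precompact curve $\bx(t)$ therefore approaches this finite set and converges to one of its points. Thus every solution converges to an equilibrium.

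By \eqref{eq:product} with $\bz$ in place of $\bv$, the linearization of \eqref{eq:error} at an equilibrium $(\bx^*,\bzero)$ is
\[
\begin{bmatrix}\bM_d(\bx^*)&\bI\\ \bzero&-b(\bx^*)\bI\end{bmatrix}.
\]
Its eigenvalues are those of $\bM_d(\bx^*)$, together with $-b(\bx^*)<0$. By P4 and Lemma \ref{lem:local}, the target is asymptotically stable and the other equilibria attract a null set. This proves Claim 4. \hfill$\blacksquare$

\end{document}
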